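\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\e}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\Var}{Var}

\title[An Airy law for mean reflected SPDEs]{An Airy law for the particle approximation of mean reflected SPDEs with white noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
We study $N$ stochastic heat equations with multiplicative white noise and a common reflection term, which keeps the empirical mean of a function $h$ of the solutions nonnegative. For Lipschitz data and smooth, increasing, bi-Lipschitz $h$, the system converges to a mean reflected SPDE. At almost every point where the limiting reflection measure has positive density, we prove that $N^{2/3}$ times the empirical mean converges to an explicit multiple of a variable with a squared Airy density. If that measure dominates a positive multiple of Lebesgue measure and the coefficients have Lipschitz derivatives, we show that the weak error for smooth observables is $O(N^{-2/3})$ and compute its leading coefficient. In particular, the usual mean-field rate $1/N$ fails in general.

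\section{Introduction}

The subject of this paper is the mean reflected stochastic partial differential equation (SPDE)
\begin{equation}\label{SPDE}
\left\{\begin{aligned}
&\partial_tu-\partial_x^2u+f(t,x,u)=\sigma(t,x,u)\dot W+K,\\
&\E[h(t,x,u(t,x))]\ge0,\qquad \int \E[h(t,x,u(t,x))]\,K(\dd t,\dd x)=0,
\end{aligned}\right.
\end{equation}
on $[0,T]\times[0,1]$, with initial value $u_0$ and zero boundary values. Here $\dot W$ is a space-time white noise, $h$ is increasing in its last variable, and $K$ is a deterministic nonnegative measure. The expectation stands for an average over a large population. For a population of size $N$, driven by independent white noises, the corresponding system is
\begin{equation}\label{PS}
\left\{\begin{aligned}
&\partial_tu_i^N-\partial_x^2u_i^N+f(t,x,u_i^N)=\sigma(t,x,u_i^N)\dot W_i+K^N,\qquad 1\le i\le N,\\
&S^N(t,x):=\frac1N\sum_{i=1}^Nh(t,x,u_i^N(t,x))\ge0,\qquad \int S^N\,\dd K^N=0,
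\end{aligned}\right.
\end{equation}
with the same initial and boundary values and a random measure $K^N\ge0$. On the support of $K$, the constraint in \eqref{SPDE} holds with equality. We ask: \emph{by how much does the finite population overshoot the constraint there, and how does this affect the law of one of its members?}

Pathwise reflection for the stochastic heat equation goes back to Nualart and Pardoux \cite{NP}, and mean reflection to Briand, Elie and Hu \cite{BEH}. Duan, Hu and Peng \cite{DHP} combined the two and proved that \eqref{SPDE} is well posed. Zhang and Qian \cite{ZQ}, whose paper prompted our question, then obtained a quadratic transportation cost inequality for its law. Such an inequality gives concentration on the scale $N^{-1/2}$ for averages of independent copies of $u$. Independent copies, however, need not satisfy the empirical constraint.

In finite dimensions the analogue of \eqref{PS} was introduced by Briand, Chaudru de Raynal, Guillin and Labart \cite{BCGL}, who proved strong convergence at rate $N^{-1/2}$ for smooth $h$. There are extensions to equations with jumps \cite{BGL} and to backward equations \cite{BH,Li}. These results bound the distance between a particle and its limit, and do not describe the overshoot. For smooth McKean--Vlasov diffusions without reflection, the weak error is $O(1/N)$ \cite{CST}. The simplest mean reflected diffusion suggests the same order. If $N$ Brownian particles with drift $-k<0$ are reflected through their average, that average is a reflected Brownian motion whose stationary law is exponential with mean $1/(2kN)$.

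The answer for \eqref{PS} is different. Suppose that $u_0,f,\sigma$ are Lipschitz and that $h$ is smooth and bi-Lipschitz, as specified in Section 2. Theorem \ref{thm1} shows that, at every Lebesgue point of $K$ with density $k>0$,
\[
N^{2/3}S^N(t,x)\ \Longrightarrow\ \frac12\left(\frac{\big(\E[h'(u)^2\sigma(u)^2]\big)^2}{k\,\E[h'(u)]}\right)^{1/3}\mathcal A ,
\]
where $\mathcal A$ has a squared Airy density. If $K$ has a continuous density near the point, we also obtain the limit of the whole field in a window of duration $N^{-2/3}$ and width $N^{-1/3}$. Theorem \ref{thm2} gives the $N^{-2/3}$ term of the weak error for smooth observables, when $K$ dominates a positive multiple of Lebesgue measure and $f,\sigma$ have Lipschitz derivatives. We know of no earlier study of \eqref{PS}.

The limit law is that of the diffusion of Ferrari and Spohn \cite{FS}, which also describes area-tilted random walks above a wall \cite{ISV}. We identify it through the invariant measures found by Zambotti \cite{Z1,Z2}; see also Funaki and Olla \cite{FO} and, on the whole line, Otobe \cite{O}. Unlike these equilibrium models, \eqref{PS} is not stationary, and no Gibbs description is available for general $\sigma$ and $h$. The exponents come from balancing a fluctuation $N^{-1/2}r^{1/2}$ over distance $r$ against a restoring term $kr^2$. The same balance governs the distance from an empirical distribution function to its concave majorant \cite{Wa}.

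Two obstacles have to be overcome. First, $K^N$ moves all particles by up to order $N^{-1/2}$, which is larger than the effect we seek, and this displacement feeds back through $f$, $\sigma$ and $h$. We show that the averaged feedback is nearly constant on the window. For this we freeze coefficients, as in the local linearization of the stochastic heat equation \cite{FKM}. Second, reflection is nonlocal, and we assume no regularity of the limiting contact set. We localize by the maximum principle and an iteration over scales.

Section 2 states the results. Sections 3 and 4 prove the two theorems, and the Appendix collects standard estimates.

\section{Statement of the main results}

Let $D=[0,T]\times[0,1]$, with interior $D^\circ$, and let $L=\partial_t-\partial_x^2$. Points are written $p=(t,x)$ and $q=(s,y)$. We use the parabolic distance $d(p,q)=|t-s|^{1/2}\vee|x-y|$ and its closed balls $B_r(p)\subset\R^2$. For a closed rectangle $Q$, $\partial Q$ is the union of its bottom and its two sides. Relations involving $L$ hold in the sense of distributions in the interior. The fundamental solution of $L$ is $\Gamma(p-q)$ and the Dirichlet heat kernel of $D$ is $G(p,q)$; both vanish for $s\ge t$.

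We write $|\cdot|^t_\infty$ for the uniform norm on $[0,t]\times[0,1]$, $|\cdot|_\infty=|\cdot|_\infty^T$, and $\|\cdot\|_n$ for the norm of $L^n(\Omega)$. Empirical averages are $\langle A\rangle=N^{-1}\sum_iA_i$. A prime on $f$, $\sigma$ or $h$ is a derivative in the last variable, and $h(u)$ denotes the field $p\mapsto h(p,u(p))$.

The following assumptions are in force throughout.
\begin{itemize}
\item[(I)] $u_0$ is Lipschitz and $u_0(0)=u_0(1)=0$. The functions $f,\sigma:D\times\R\to\R$ are continuous, and Lipschitz in the last variable uniformly in $p$.
\item[(H)] $h(p,\cdot)\in C^2(\R)$ and $0<c_h\le h'\le C_h$. The derivative $h''$ is bounded, and Lipschitz in the last variable uniformly in $p$. Each $g\in\{h,h',h''\}$ satisfies $|g(p,\rho)-g(q,\rho)|\le Cd(p,q)^{3/4}$. Finally, $h(t,0,0)=h(t,1,0)=0$ and $h(0,x,u_0(x))\ge0$.
\end{itemize}
Compared with \cite{DHP,ZQ}, we require more regularity of $u_0$ and $h$, and we exclude path-dependent coefficients. The coefficient $\sigma$ may vanish or be unbounded.

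We recall the obstacle problem of \cite[Theorem 1.4]{NP}. Let $\psi\in C(D)$ vanish on the sides of $D$ and be nonpositive on its bottom. There is a unique $\bar z=\Lambda\psi\in C(D)$ such that $\bar z=0$ on $\partial D$, $\bar z\ge\psi$, and $L\bar z$ is a nonnegative, locally finite measure carried by $\{\bar z=\psi\}$. Moreover,
\begin{equation}\label{Lam}
|\Lambda\psi_1-\Lambda\psi_2|^t_\infty\le|\psi_1-\psi_2|^t_\infty .
\end{equation}
The same holds on any rectangle.

\begin{definition}
A solution of \eqref{SPDE} is a continuous adapted field $u=z+\bar z$, where $|u|_\infty$ has all moments,
\begin{equation}\label{mild}
\begin{split}
z(p)={}&\int_0^1G(p,(0,y))u_0(y)\,\dd y-\int_DG(p,q)f(u)(q)\,\dd q\\
&+\int_DG(p,q)\sigma(u)(q)\,W(\dd q),
\end{split}
\end{equation}
$\psi(p)$ is the number determined by $\E h(p,z(p)+\psi(p))=0$, and $\bar z=\Lambda\psi$. We set $K=L\bar z$.

A solution of \eqref{PS} is a family $u_i^N=z_i^N+\bar z^N$ in the same class, where $z_i^N$ is given by \eqref{mild} with $(u_i^N,W_i)$ in place of $(u,W)$, $\psi^N$ is determined by $\langle h(z^N+\psi^N)\rangle=0$, and $\bar z^N=\Lambda\psi^N$. We set $K^N=L\bar z^N$.
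\end{definition}

Since $h$ is strictly increasing, $\E h(u)$ has the sign of $\bar z-\psi$ and $S^N$ has the sign of $\bar z^N-\psi^N$. The definition therefore expresses the constraints and flatness conditions in \eqref{SPDE} and \eqref{PS}. The next proposition adapts the arguments of \cite{DHP,BCGL}.

\begin{proposition}\label{prop1}
Both \eqref{SPDE} and \eqref{PS} have unique solutions. If $u_i$ is the solution of \eqref{SPDE} driven by $W_i$, then $\big\||u_i^N-u_i|_\infty\big\|_n\le C_nN^{-1/2}$ for every $n\ge1$.
\end{proposition}

We now describe the limit. Let $-\omega_1=-2.338\ldots$ be the largest zero of the Airy function, and let $\mathcal A$ have density
\[
\Ai(\rho-\omega_1)^2/\Ai'(-\omega_1)^2,\qquad\rho>0 .
\]
The identity $3\rho\Ai^2=(\rho^2\Ai^2-\rho(\Ai')^2+\Ai\Ai')'$ gives $\E\mathcal A=2\omega_1/3$.

Fix $\kappa>0$, $b\ge0$ and a white noise on $\R^2$. For a rectangle $Q$, let $U_Q$ solve the Nualart--Pardoux equation
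\begin{equation}\label{limit}
LU=-\kappa+b\dot W+\eta,\qquad U\ge0,\quad\eta\ge0,\quad\int U\,\dd\eta=0
\end{equation}
in $Q$, with $U_Q=0$ on $\partial Q$.

\begin{proposition}\label{prop2}
As $Q\uparrow\R^2$, $U_Q$ increases almost surely and locally uniformly to a continuous field $U^{\kappa,b}$, which is stationary in space and time. The variable $U^{\kappa,b}(0,0)$ has the law of $\frac12(b^4/\kappa)^{1/3}\mathcal A$. If $b>0$, then $y\mapsto U^{\kappa,b}(0,y)$ is the stationary Ferrari--Spohn diffusion with generator
\[
\frac{b^2}4\Big(\partial_\rho^2+2\frac{\varphi'}{\varphi}\partial_\rho\Big),\qquad\varphi(\rho)=\Ai\big(2(\kappa/b^4)^{1/3}\rho-\omega_1\big).
\]
\end{proposition}

\begin{definition}
A point $p\in D^\circ$ is \emph{regular} if there is a number $k(p)>0$ such that the total variation of $K-k(p)\,\dd q$ on $B_r(p)$ is $o(r^3)$ as $r\to0$.
\end{definition}

By Lebesgue's differentiation theorem for parabolic balls, almost every point where the absolutely continuous part of $K$ has positive density is regular. A regular point lies in the support of $K$, so $\E h(u)=0$ there. Define
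\[
a=\E[h'(u)],\qquad b=\big(\E[h'(u)^2\sigma(u)^2]\big)^{1/2},\qquad
m=\frac{\omega_1}{3}\Big(\frac{b^4}{ak}\Big)^{1/3}.
\]
These are functions of $p$; we put $m=0$ at points that are not regular.

\begin{theorem}\label{thm1}
Assume (I) and (H). Let $p_0=(t_0,x_0)$ be regular, and evaluate $a,b,k,m$ at $p_0$.
\begin{itemize}
\item[(i)] $N^{2/3}S^N(p_0)$ converges in law, and with all moments, to $\frac12(b^4/(ak))^{1/3}\mathcal A$. In particular,
\[
\E h(p_0,u_1^N(p_0))-\E h(p_0,u(p_0))=mN^{-2/3}+o(N^{-2/3}).
\]
\item[(ii)] If moreover $K$ has a continuous density near $p_0$, then
\[
(s,y)\longmapsto N^{2/3}S^N\big(t_0+N^{-2/3}s,\ x_0+N^{-1/3}y\big)
\]
converges in law to $U^{ak,b}$, for locally uniform convergence on $\R^2$.
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm2}
Assume (I) and (H). Assume also that $f'$ and $\sigma'$ exist and are Lipschitz in the last variable uniformly in $p$, and that $K\ge k_*\,\dd q$ on $D^\circ$ for some $k_*>0$. There is a unique pair, consisting of a bounded deterministic function $\beta$ and a predictable field $u^\sharp$ bounded in $L^2(\Omega)$, such that for all $p\in D$
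\begin{equation}\label{lin}
\left\{\begin{aligned}
&u^\sharp(p)=\beta(p)+\int_DG(p,q)u^\sharp(q)\big[-f'(u)(q)\,\dd q+\sigma'(u)(q)\,W(\dd q)\big],\\
&\E[h'(u)(p)\,u^\sharp(p)]=m(p).
\end{aligned}\right.
\end{equation}
Let $\phi:\R^j\to\R$ have a Lipschitz gradient, and write $u(\mathbf p)=(u(p_1),\dots,u(p_j))$. Then $|\E\phi(u_1^N(\mathbf p))-\E\phi(u(\mathbf p))|\le CN^{-2/3}$ uniformly in $\mathbf p\in D^j$. If $p_1,\dots,p_j$ are regular, which holds for almost every $\mathbf p$, then
\[
\lim_{N\to\infty}N^{2/3}\big(\E\phi(u_1^N(\mathbf p))-\E\phi(u(\mathbf p))\big)=\sum_{l=1}^j\E\big[\partial_l\phi(u(\mathbf p))\,u^\sharp(p_l)\big].
\]
\end{theorem}

Equation \eqref{lin} is the linearization of \eqref{SPDE} when the level of the constraint is raised in the direction $m$.

\begin{remark}
Here are two families of examples. If $h(p,\rho)=\rho$, $u_0=0$ and $f\ge k_*$, then $\psi=-\E z$ satisfies $L\psi=\E f(u)>0$. Hence $\bar z=\psi$ and $K=\E f(u)\,\dd q$, whatever $\sigma$ is.

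For nonlinear constraints, take any $h_0$ satisfying (H) and any continuous $k\ge0$ on $D$. Let $u$ solve $Lu+f(u)=\sigma(u)\dot W+k$, and put $h(p,\rho)=h_0(p,\rho)-\E h_0(p,u(p))$. Taylor's formula and Lemma \ref{freeze} show that $h$ satisfies (H), and the corresponding reflection measure is $k\,\dd q$.
\end{remark}

\begin{remark}
Saturation of the constraint does not suffice in Theorem \ref{thm1}. If $h(p,\rho)=\rho$, $u_0=0$, $f=0$ and $\sigma=1$, then $\E h(u)\equiv0$ and $K=0$. In this case $N^{1/2}S^N$ solves \eqref{limit} in $D$ with $\kappa=0$ and $b=1$, so the overshoot has order $N^{-1/2}$. We prove no limit theorem at points that are not regular, and we do not study whether $K$ can have a singular part.
\end{remark}

\section{Proof of Theorem \ref{thm1}}

Put $\ell=N^{-1/3}$. For a random variable $A$, the notation $A=O(\lambda)$ means that $\|A\|_n\le C_n\lambda$ for every $n$, uniformly in $N$, in the particle index and in the points involved. These bounds can be multiplied, by H\"older's inequality. Given $p,p'\in D$, we write $r=d(p,p')$, $\delta A=A(p')-A(p)$ and $\delta G(q)=G(p',q)-G(p,q)$.

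Write $u_i=z_i+\bar z$ for the independent solutions of \eqref{SPDE}, and set
\begin{gather*}
X_i=z_i+\psi,\qquad e_i=z_i^N-z_i,\qquad \xi=\psi^N-\psi,\qquad v=\bar z^N-\bar z,\\
w=\bar z-\psi,\qquad w^N=\bar z^N-\psi^N,\qquad Y=\langle h(X)\rangle,\qquad\alpha=\E h'(X_1).
\end{gather*}
Then $\E h(X_i)=0$, $u_i^N-u_i=e_i+v$, and $v=\xi=0$ on $\partial D$. Where $w=0$ we have $X_i=u_i$ and $\alpha=a$. Moreover,
\[
w^N=v-\xi+w,\qquad Lv=K^N-K .
\]
The functions $w,w^N$ are nonnegative, and $K,K^N$ are carried by their respective zero sets. Hence
\begin{equation}\label{signs}
Lv=-K\ \text{ on }\{v>\xi\};\qquad w>0\ \text{ and }\ Lv\ge0\ \text{ on }\{v<\xi\}.
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop1}]
Replacing $z$ by $\tilde z$ changes $\psi(p)$ by at most $(C_h/c_h)\E|z(p)-\tilde z(p)|$. The same holds for $\psi^N$, with the empirical average in place of $\E$. By \eqref{Lam} and \eqref{max}, Picard iteration converges for both equations in the norms $\||\cdot|_\infty\|_n$, $n>10$, and Gr\"onwall's lemma gives uniqueness. By uniqueness the particles are exchangeable, and $v$ is a symmetric function of $W_1,\dots,W_N$.

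By Lemma \ref{kernel} and the Burkholder--Davis--Gundy (BDG) inequality, $\delta z_i=O(r^{1/2})$. Also
\[
c_h|\delta\psi|\le|\E h(p',z_1(p')+\psi(p))|\le Cr^{1/2}.
\]
Thus $X_i$, $h(X_i)$, $h'(X_i)$ and $h''(X_i)$ are $O(1)$ and have increments $O(r^{1/2})$. The fields $Y$ and $\langle h'(X)\rangle-\alpha$ are averages of independent centered fields. The Marcinkiewicz--Zygmund inequality and \eqref{kolm} give
\begin{equation}\label{Y}
\delta Y=O(N^{-1/2}r^{1/2}),\qquad |Y|_\infty+|\langle h'(X)\rangle-\alpha|_\infty=O(N^{-1/2}).
\end{equation}
Next, $c_h|\xi|\le|\langle h(z^N+\psi)\rangle|\le|Y|+C_h\langle|e|\rangle$, and $|v|_\infty^t\le|\xi|_\infty^t$. For $n>10$, \eqref{max} and exchangeability therefore yield
\[
\E(|e_1|^t_\infty)^n\le C\int_0^t\big(\E(|e_1|_\infty^s)^n+N^{-n/2}\big)\dd s .
\]
By Gr\"onwall's lemma,
\begin{equation}\label{chaos}
|e_i|_\infty+|\xi|_\infty+|v|_\infty=O(N^{-1/2}),
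\end{equation}
which proves the proposition.
\end{proof}

We first study the perturbation $\xi$ of the obstacle. The following lemma says that averaging improves the regularity of a stochastic convolution, even when the integrands depend on all the noises.

\begin{lemma}\label{freeze}
Let $A_i$ and $\theta_i$ be predictable for the filtration $(\mathcal F_t)$ of $W_1,\dots,W_N$, and let $J_i=J_i^0+\int_DG(\cdot,q)\theta_i(q)W_i(\dd q)$. Suppose that
\[
A_i=O(\lambda),\quad\delta A_i=O(\lambda r^{1/2}),\quad\theta_i=O(\mu),\quad\delta J_i^0=O(\mu r^{3/4}).
\]
Then $\delta J_i=O(\mu r^{1/2})$, and
\[
|\E[A_i(p)\delta J_i]|\le C\lambda\mu r^{3/4},\qquad
\langle A(p)\delta J\rangle=O\big(\lambda\mu(r^{3/4}+N^{-1/2}r^{1/2})\big).
\]
\end{lemma}

\begin{proof}
The first claim follows from BDG and Lemma \ref{kernel}. Put $t_*=(t\wedge t'-r)^+$ and $p_*=(t_*,x)$. Since $d(p,p_*)\le Cr^{1/2}$, we have $A_i(p)-A_i(p_*)=O(\lambda r^{1/4})$. By Lemma \ref{kernel} with $\tau=r$, the noise before time $t_*$ contributes $O(\mu r^{3/4})$ to $\delta J_i$. Hence
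\[
A_i(p)\delta J_i=\int_{s>t_*}\delta G(q)A_i(p_*)\theta_i(q)W_i(\dd q)+O(\lambda\mu r^{3/4}).
\]
These stochastic integrals are centered and are terminal values of orthogonal martingales. Their average has bracket $O(N^{-1}\lambda^2\mu^2r)$, and BDG finishes the proof.
\end{proof}

For a white noise $W$ on $\R^2$, let $Z$ be the continuous version of
\[
Z(o)=\int_{\R^2}\big(\Gamma(o-q)-\Gamma(-q)\big)W(\dd q),\qquad o\in\R^2 .
\]
It satisfies $LZ=\dot W$, $Z(0)=0$ and $\E|Z(o)-Z(o')|^2\le Cd(o,o')$. Fix a regular point $p_0$ and put $\iota(s,y)=(t_0+\ell^2s,x_0+\ell y)$. Recall that $w(p_0)=0$.

\begin{lemma}\label{obst}
For $p\in D$ and $r\ge\ell$,
\begin{equation}\label{osc}
\osc_{B_r(p)\cap D}\xi=O(\ell^{3/2}r^{1/2}).
\end{equation}
The fields $\zeta^N=\ell^{-2}(\xi\circ\iota-\xi(p_0))$ converge in law, locally uniformly, to $-(b/a)Z$, where $a,b$ are evaluated at $p_0$.
\end{lemma}

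\begin{proof}
\emph{Step 1: regularity of $\psi$ and $\alpha$.} For $g\in\{h,h'\}$, Taylor's formula and (H) give
\begin{equation}\label{taylor}
\delta[g(X_i)]=g'(X_i)(p)\,\delta X_i+O(r^{3/4}).
\end{equation}
Take expectations with $g=h$. The left side vanishes, and Lemma \ref{freeze} with $J_i=z_i$ gives $\alpha(p)|\delta\psi|\le Cr^{3/4}$. Thus Lemma \ref{freeze} applies also to $J_i=X_i$, with $\mu=1$. Taking expectations with $g=h'$ now gives $|\delta\alpha|\le Cr^{3/4}$.

\emph{Step 2: linearization.} Expand the identity $\langle h(X+e+\xi)\rangle=0$ to first order. By \eqref{Y} and \eqref{chaos},
\begin{equation}\label{xi}
|\xi-\Xi|_\infty=O(N^{-1}),\qquad\text{where }\ \Xi=-\frac{Y+F}{\alpha},\quad F=\langle h'(X)e\rangle .
\end{equation}
Lemma \ref{freeze} applies to $J_i=e_i$ with $\mu=N^{-1/2}$. In particular $\delta e_i=O(N^{-1/2}r^{1/2})$, and \eqref{taylor} gives
\[
\delta F=\big\langle h'(X)(p)\,\delta e\big\rangle+\big\langle(h''(X)e)(p)\,\delta X\big\rangle+O(N^{-1/2}r^{3/4}).
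\]
Both averages are covered by Lemma \ref{freeze}, with $\lambda\mu=N^{-1/2}$. Using Step 1 for the increment of $1/\alpha$, we obtain
\begin{equation}\label{dXi}
\delta\Xi=-\frac{\delta Y}{\alpha(p)}+O\big(N^{-1/2}r^{3/4}+N^{-1}r^{1/2}\big).
\end{equation}
Hence $\delta\Xi=O(\ell^{3/2}r^{1/2})$. Since $N^{-1}=\ell^3$, \eqref{xi} and \eqref{kolm} prove \eqref{osc}. Kolmogorov's criterion also gives tightness of $\zeta^N$.

\emph{Step 3: finite-dimensional laws.} Take $p=p_0$ and $p'=\iota(o)$ with $o$ fixed. By \eqref{xi} and \eqref{dXi},
\[
\zeta^N(o)=-\ell^{-2}\delta Y/a+O(\ell^{1/4}).
\]
Put $t_*=t_0-\ell$ and $c_i=(h'(X_i)\sigma(u_i))(t_*,x_0)$. We claim that
\begin{equation}\label{frozen}
\Big\|\delta[h(X_i)]-c_i\int_{s>t_*}\delta G(q)W_i(\dd q)\Big\|_2=o(\ell^{1/2}).
\end{equation}
Indeed, by \eqref{taylor}, Step 1 and the argument of Lemma \ref{freeze},
\[
\delta[h(X_i)]=h'(X_i)(t_*,x_0)\int_{s>t_*}\delta G(q)\sigma(u_i)(q)W_i(\dd q)+O(\ell^{3/4}).
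\]
The integral of $|\delta G|^2$ is at most $C\ell$, and its part over $\{s>t_*,\ |y-x_0|>\ell^{1/4}\}$ is $o(\ell)$. Since $q\mapsto\sigma(u_i)(q)$ is continuous in $L^2(\Omega)$, \eqref{frozen} follows.

The differences in \eqref{frozen} are independent and centered. Their average is therefore $o(N^{-1/2}\ell^{1/2})=o(\ell^2)$ in $L^2(\Omega)$. It remains to consider, for finitely many $o$, the variables
\[
\frac1{N\ell^{2}}\sum_ic_i\int_{s>t_*}\delta_oG(q)W_i(\dd q),\qquad\delta_oG=G(\iota(o),\cdot)-G(p_0,\cdot).
\]
Given $\mathcal F_{t_*}$, they are centered and jointly Gaussian, with covariance
\[
\langle c^2\rangle\,\ell^{-1}\int_{s>t_*}\delta_oG\,\delta_{o'}G\,\dd q .
\]
Here $\langle c^2\rangle\to b^2$ in probability. As $p_0$ is interior, replacing $G$ by $\Gamma$ and $[0,1]$ by $\R$ causes an error at most $Ce^{-c/\ell}$. After the change of variables $\iota$, the covariance is seen to converge to $b^2\E[Z(o)Z(o')]$.
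\end{proof}

We turn to the obstacle problem. We use two classical facts about continuous subsolutions of the heat equation; see \cite{Lie} for the smooth case, from which they follow by mollification.
\begin{itemize}
\item[(MP)] If $g\in C(Q)$, $g\le0$ on $\partial Q$, and $Lg\le0$ on $\{g>0\}$, then $g\le0$.
\item[(SM)] If $g\in C(B_r(q))$ and $Lg\le0$ on $\{g>0\}$, then $g\vee0$ is a subsolution, and $\sup_{B_{r/2}(q)}g\le Cr^{-3}\int_{B_r(q)}(g\vee0)$.
\end{itemize}
Our barriers are built from
\[
P_p(q)=(y-x)^2+(t-s),\qquad s\le t .
\]
This function satisfies $LP_p=-3$, $P_p(p)=0$ and $P_p\ge d(p,\cdot)^2$.

For $k>0$ and $\zeta\in C(Q)$, let $V=\mathcal V_Q\zeta$ be the continuous function such that $V\ge\zeta$, $V=\zeta$ on $\partial Q$, and $LV+k$ is a nonnegative measure carried by $\{V=\zeta\}$. It equals $V_0+\Lambda(\zeta-V_0)$, where $LV_0=-k$ and $V_0=\zeta$ on $\partial Q$. By (MP), $\mathcal V_Q\zeta\le\max_Q\zeta$, and $\mathcal V_Q$ is $1$-Lipschitz for the uniform norm. Write $\hat B_R=B_R(0)$ and $\mathcal V_R=\mathcal V_{\hat B_R}$. The next lemma shows that a negative drift makes the problem local.

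\begin{lemma}\label{local}
Let $\zeta,V_1,V_2\in C(\hat B_R)$ satisfy $|\zeta|\le M$, $V_1\le M$ and $V_2\ge\zeta$. Suppose that $LV_2\ge-k$, and that $LV_1\le-k$ on $\{V_1>\zeta\}$. Then
\[
V_1\le V_2+\frac{48M^2}{kR^2}\qquad\text{on }\hat B_{R/2}.
\]
\end{lemma}

\begin{proof}
Let $\lambda=24M/(kR^2)$. We must show $V_1-V_2\le2M\lambda$, which is clear if $\lambda\ge1$. Otherwise fix $p\in\hat B_{R/2}$. On $Q=B_{R/2}(p)\cap\{s\le t\}\subset\hat B_R$ put
\[
\Phi=(1-\lambda)V_2+\lambda\big(M+\tfrac k3P_p\big).
\]
Then $\Phi\ge\zeta$ and $L\Phi\ge-k$, so $L(V_1-\Phi)\le0$ on $\{V_1>\Phi\}$. On $\partial Q$ we have $\Phi\ge-M+\lambda kR^2/12=M\ge V_1$. By (MP), $V_1(p)\le\Phi(p)\le V_2(p)+2M\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop2}]
With $k=\kappa$ and $\zeta=-bZ$ we have $U_Q=\mathcal V_Q\zeta-\zeta$. By (MP), $U_Q$ increases with $Q$. Lemma \ref{local} and \eqref{kolm} give
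\[
\E\sup_{\hat B_{R/2}}\big(U_{\hat B_{2R}}-U_{\hat B_R}\big)\le CR^{-2}\,\E\sup_{\hat B_{2R}}|Z|^2\le C/R .
\]
Summing over dyadic $R$ proves locally uniform convergence. The limit is $\sup_QU_Q$, so its law is translation invariant. It vanishes if $b=0$; assume now $b>0$.

By \cite{Z1,Z2} and scaling, \eqref{limit} on the interval $[-R,R]$ with zero boundary values has the invariant probability measure
\[
\pi_R(\dd U)\ \propto\ \exp\Big(-\frac{2\kappa}{b^2}\int_{-R}^RU(y)\,\dd y\Big)\,\mathbf e_R(\dd U),
\]
where $\mathbf e_R$ is the law of $b/\sqrt2$ times a Brownian excursion on $[-R,R]$. Start a solution from $\pi_R$ at time $-\tau$. By (MP), it differs from $U_{[-\tau,0]\times[-R,R]}$ by at most the Dirichlet heat flow of its initial value. Hence the increasing limit of $U_{[-\tau,0]\times[-R,R]}(0,\cdot)$ as $\tau\to\infty$ has law $\pi_R$.

We let $R\to\infty$ by the usual ground state argument, as in \cite{FS}. Let $\mathsf p_y$ be the kernel of $e^{-y\mathsf H}$, where
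\[
\mathsf H=-\frac{b^2}4\partial_\rho^2+\frac{2\kappa}{b^2}\rho
\]
acts on $L^2(0,\infty)$ with a Dirichlet condition at $0$. This operator has discrete spectrum and simple ground state $\varphi$. By the Feynman--Kac formula, the density of $\pi_R$ at $y_1<\dots<y_j$ is proportional to
\[
\chi_{R+y_1}(\rho_1)\prod_{l<j}\mathsf p_{y_{l+1}-y_l}(\rho_l,\rho_{l+1})\ \chi_{R-y_j}(\rho_j),
\]
where $\chi_y(\rho)=\lim_{\e\downarrow0}\e^{-1}\mathsf p_y(\e,\rho)$. We have $0<\chi_1(\rho)\le C\rho e^{-\rho^2/b^2}$ and $\chi_y=e^{-(y-1)\mathsf H}\chi_1$. After normalization, $\chi_y$ thus converges to $\varphi$ in $L^2$ as $y\to\infty$. The normalized densities then converge in $L^1$ to those of the stated diffusion, whose marginal is proportional to $\varphi^2$.
\end{proof}

To apply Lemma \ref{local} near $p_0$, we must improve the bound $N^{-1/2}$ on $v-\xi$. From now on $k=k(p_0)$ and $B_r=B_r(p_0)\subset D^\circ$, and constants in this section may depend on $p_0$.

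Write the Jordan decomposition $K-k\,\dd q=\nu^+-\nu^-$. Then $\nu^\pm(B_r)=o(r^3)$ and $\nu^-\le k\,\dd q$. Since $K$ does not charge $\{w>0\}$,
\begin{equation}\label{thin}
|B_r\cap\{w>0\}|\le\nu^-(B_r)/k=o(r^3).
\end{equation}
Let $g_r^-=\Gamma*(1_{B_r}\nu^-)\ge0$. This function is continuous, because $\Gamma\in L^2_{\rm loc}$ and $\nu^-$ has a bounded density. By the Cauchy--Schwarz inequality,
\begin{equation}\label{gminus}
\sup_{B_r}g_r^-\le Cr^{1/2}\big(k\,\nu^-(B_r)\big)^{1/2}=o(r^2).
\end{equation}

\begin{lemma}\label{iter}
Let $H(r)=\max_{B_r}|v-\xi|$. There is a deterministic function $\e(r)$, independent of $N$ and tending to $0$ as $r\to0$, such that
\begin{equation}\label{step}
H(r)\le kr^2/12\quad\Longrightarrow\quad H(r/2)\le\osc_{B_r}\xi+\e(r)r^2 .
\end{equation}
There is $r_0>0$ such that, for every $n$ and $\ell\le r\le r_0$,
\begin{equation}\label{tail}
\PP\big(H(r)>kr^2/12\big)\le C_n(\ell/r)^n .
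\end{equation}
Moreover, $w^N(p_0)=O(\ell^2)$.
\end{lemma}

\begin{proof}
Assume $H(r)\le kr^2/12$ and fix $p\in B_{r/2}$. On $Q=B_{r/2}(p)\cap\{s\le t\}$ put
\[
\Phi=\max_{B_r}\xi+\tfrac k3P_p+g_r^- .
\]
Then $\Phi\ge\xi$ in $Q$, $\Phi\ge v$ on $\partial Q$, and $L\Phi=-k+\nu^-\ge-K$. By \eqref{signs} and (MP), $v(p)\le\Phi(p)$. Thus $v-\xi\le\osc_{B_r}\xi+g_r^-$ on $B_{r/2}$.

For the other direction, take any ball $B=B_{r'}(q)\subset D$. By \eqref{signs}, (SM) applies to $g=\min_B\xi-v$, and $\{g>0\}\subset\{w>0\}$. Therefore, with no assumption on $H$,
\begin{equation}\label{lower}
\max_{B_{r'/2}(q)}(\xi-v)\le\osc_B\xi+C\,\frac{|B\cap\{w>0\}|}{(r')^3}\max_B|v-\xi| .
\end{equation}
Taking $B=B_r$ and using \eqref{thin} and \eqref{gminus} proves \eqref{step}.

Choose $r_0\le1$ with $B_{r_0}\subset D^\circ$ and $\e\le k/96$ on $(0,r_0]$. If $r\le r_0$ and $\osc_{B_r}\xi\le kr^2/96$, then \eqref{step} carries the inequality $H(r)\le kr^2/12$ from $r$ to $r/2$. Given $r\in[\ell,r_0]$, choose $J$ with $2^Jr\in(r_0/2,r_0]$. The probability in \eqref{tail} is at most
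\[
\PP\big(|v-\xi|_\infty>kr_0^2/48\big)+\sum_{j=1}^J\PP\big(\osc_{B_{2^jr}}\xi>k(2^jr)^2/96\big).
\]
By \eqref{chaos} and \eqref{osc}, this is at most $C\ell^{3n/2}+C\sum_j(\ell/(2^jr))^{3n/2}$, which gives \eqref{tail}.

Finally, $w^N(p_0)=(v-\xi)(p_0)$. Hence $\PP(w^N(p_0)>kr^2/12)\le C_n(\ell/r)^n$ for $\ell\le r\le r_0$ by \eqref{tail}, and for $r>r_0$ by \eqref{chaos}. As $n$ is arbitrary, $w^N(p_0)=O(\ell^2)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
\emph{Step 1: a corrector for $\nu^+$.} The function $\bar z-kt+g_r^-$ is continuous on $B_r$, and $L$ maps it to $\nu^+$. Subtract the solution of the heat equation with the same values on $\partial B_r$, and call the result $g_r^+$. By (MP), $g_r^+\ge0$. Test $Lg_r^+=\nu^+$ against the Dirichlet heat kernel of $B_r$ with pole $p$, up to time $t-\tau$, and let $\tau\downarrow0$. By continuity,
\[
g_r^+(p)\le\int_{B_r}\Gamma(p-q)\,\nu^+(\dd q).
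\]
Since $\Gamma(p_0-q)\le C/d(p_0,q)$,
\begin{equation}\label{gplus}
g_r^+(p_0)\le C\sum_{j\ge0}(2^{-j}r)^{-1}\nu^+(B_{2^{-j}r})=o(r^2).
\end{equation}
In case (ii) the density of $\nu^+$ on $B_r$ tends to $0$ uniformly, so $\sup_{B_r}g_r^+=o(r^2)$.

\emph{Step 2: comparison.} Fix $R\ge1$. For large $N$, define on $\hat B_R$
\begin{gather*}
V^N=\ell^{-2}(v\circ\iota-\xi(p_0)),\qquad \hat g^\pm=\ell^{-2}g^\pm_{R\ell}\circ\iota,\\
\e_N=\max_{\hat B_R}(\zeta^N-V^N)^+,\qquad M_N=\max_{\hat B_R}|\zeta^N|+\ell^{-2}H(R\ell).
\end{gather*}
By \eqref{signs}, $L(V^N-\hat g^-)\le-k$ on $\{V^N-\hat g^->\zeta^N\}$. Since $Lv\ge-K$, we also have $L(V^N+\hat g^+)\ge-k$. Apply Lemma \ref{local} with $\zeta=\zeta^N$ and $M=M_N$ to the two pairs
\[
(V_1,V_2)=(V^N-\hat g^-,\ \mathcal V_R\zeta^N),\qquad(V_1,V_2)=(\mathcal V_R\zeta^N,\ V^N+\hat g^++\e_N).
\]
This gives
\begin{equation}\label{comp}
|V^N-\mathcal V_R\zeta^N|\le\frac{48M_N^2}{kR^2}+\hat g^++\hat g^-+\e_N\qquad\text{on }\hat B_{R/2}.
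\end{equation}

\emph{Step 3: the errors.} As $N\to\infty$, $\hat g^-\to0$ uniformly by \eqref{gminus}, and $\hat g^+(0)\to0$ by \eqref{gplus}. In case (ii), $\hat g^+\to0$ uniformly.

For $0<\lambda\le1$, apply \eqref{lower} to the balls of radius $\lambda\ell$ centered in $B_{R\ell}$:
\[
\e_N\le\max_{o\in\hat B_R}\osc_{B_\lambda(o)}\zeta^N+C\lambda^{-3}\,\frac{|B_{2R\ell}\cap\{w>0\}|}{\ell^3}\,\frac{H(2R\ell)}{\ell^2}.
\]
The variables $\ell^{-2}H(2R\ell)$ are tight, by \eqref{tail} and the monotonicity of $H$. By \eqref{thin}, the second term tends to $0$ in probability. Letting $\lambda\to0$ and using the tightness of $\zeta^N$, we find that $\e_N\to0$ in probability.

By \eqref{step} and \eqref{tail}, outside an event of probability at most $C/R$,
\[
M_N\le2\ell^{-2}\osc_{B_{2R\ell}}\xi+4R^2\e(2R\ell).
\]
Together with \eqref{osc}, this gives $\limsup_N\PP(M_N>R^{3/4})\le CR^{-1/4}$. On $\{M_N\le R^{3/4}\}$, the first term on the right of \eqref{comp} is at most $CR^{-1/2}$.

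\emph{Step 4: conclusion.} By Lemma \ref{obst} and the continuity of $\mathcal V_R$, the field $\mathcal V_R\zeta^N-\zeta^N$ converges in law to $U_{\hat B_R}$ with parameters $(k,b/a)$. Let $N\to\infty$ and then $R\to\infty$ in \eqref{comp}, and use Proposition \ref{prop2}. It follows that $V^N-\zeta^N$ converges in law to $U^{k,b/a}$ at the origin, and locally uniformly in case (ii).

Now $\ell^{-2}w^N\circ\iota=V^N-\zeta^N$ wherever $w\circ\iota=0$. This holds at the origin. In case (ii) it holds on any compact set for large $N$, because the support of $K$ contains a neighborhood of $p_0$. Finally,
\[
S^N=\tilde\alpha\,w^N,\qquad\tilde\alpha=\int_0^1\big\langle h'(X+e+\xi+\lambda w^N)\big\rangle\,\dd\lambda\in[c_h,C_h].
\]
By \eqref{Y} and \eqref{chaos}, $\sup_{\{w=0\}}|\tilde\alpha-\alpha|=O(N^{-1/2})$. The function $\alpha$ is continuous and $aU^{k,b/a}=U^{ak,b}$, so both convergences in law follow. The moments converge because $w^N(p_0)=O(\ell^2)$. The last assertion of (i) follows from $\E h(u_1^N)=\E S^N$ and $\E\mathcal A=2\omega_1/3$.
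\end{proof}

\section{Proof of Theorem \ref{thm2}}

In this section $K\ge k_*\,\dd q$. Thus $w\equiv0$, $\E h(u)\equiv0$, almost every point is regular, and $m$ is bounded. We first need an estimate that is uniform up to the boundary.

\begin{lemma}\label{unif}
$0\le\E S^N(p)\le C\ell^2$ for all $p\in D$ and all $N$.
\end{lemma}

\begin{proof}
On $Q=[0,t]\times[0,1]$ put
\[
A=\max_Q\big(\xi-\xi(p)-\tfrac{k_*}3P_p\big),\qquad\Phi=\xi(p)+A+\tfrac{k_*}3P_p .
\]
Then $\Phi\ge\xi$ and $L\Phi=-k_*\ge-K$. Since $v=\xi$ on $\partial Q$, \eqref{signs} and (MP) give $w^N(p)=v(p)-\xi(p)\le A$.

Let $A_j$ be the oscillation of $\xi$ on $B_{2^j\ell}(p)\cap D$. Split $Q$ into dyadic annuli, and use $\rho-c\le\rho^2/c$ for $c>0$:
\[
A\le A_0+\sum_{j\ge1}\frac{3A_j^2}{k_*4^{j-1}\ell^2}.
\]
By \eqref{osc}, $\E A_j^2\le C2^j\ell^4$. Hence $\E A\le C\ell^2$, and $S^N\le C_hw^N$ completes the proof.
\end{proof}

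\begin{proof}[Proof of Theorem \ref{thm2}]
Take $W=W_1$ and $u=u_1$. For a predictable field $\theta$, put
\begin{align*}
\mathcal G\theta(p)&=\int_DG(p,q)\theta(q)\big[-f'(u)(q)\,\dd q+\sigma'(u)(q)\,W_1(\dd q)\big],\\
\mathcal T\theta&=\mathcal G\theta-a^{-1}\E[h'(u)\,\mathcal G\theta].
\end{align*}
Since $f'$, $\sigma'$, $h'$ and $1/a$ are bounded,
\begin{equation}\label{volt}
\|\mathcal T\theta(p)\|_2^2\le C\int_DG(p,q)^2\|\theta(q)\|_2^2\,\dd q .
\end{equation}
Let $\mathcal S$ be the Banach space of fields predictable for the filtration of $W_1$, with norm $\sup_p\|\theta(p)\|_2$. We have $\int_0^1G(p,q)^2\dd y\le C(t-s)^{-1/2}$. So $\mathcal T$ is a contraction for the equivalent norm $\sup_pe^{-\lambda t}\|\theta(p)\|_2$ when $\lambda$ is large, and $I-\mathcal T$ is invertible on $\mathcal S$. Eliminating $\beta$ turns \eqref{lin} into $u^\sharp=m/a+\mathcal Tu^\sharp$. This proves existence and uniqueness.

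Below, $O_2(N^{-1})$ denotes a field whose $L^2(\Omega)$ norm is at most $C/N$ uniformly on $D$. Let $\Delta=u_1^N-u=v+e_1$. Taylor's formula for $f$ and $\sigma$, with \eqref{chaos}, gives
\[
\Delta=v+\mathcal G\Delta+O_2(N^{-1}).
\]
Let $\bar\Delta=\E[\Delta\mid W_1]\in\mathcal S$ be obtained by integrating out $W_2,\dots,W_N$. Then $\E[\mathcal G\Delta\mid W_1]=\mathcal G\bar\Delta$, as one checks first for elementary integrands.

For $v$ we use Hoeffding's projection. The variables $\E[v(p)\mid W_i]-\E v(p)$ are the projections of $v(p)-\E v(p)$ on $N$ orthogonal subspaces, and by symmetry they have equal norms. Bessel's inequality and \eqref{chaos} yield
\[
\Var\big(\E[v(p)\mid W_1]\big)\le N^{-1}\Var v(p)\le CN^{-2}.
\]
Consequently,
\begin{equation}\label{bar}
\bar\Delta=\E v+\mathcal G\bar\Delta+O_2(N^{-1}).
\end{equation}
Since $u$ is a function of $W_1$, Taylor's formula also gives
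\begin{gather}
\E S^N=\E h(u_1^N)-\E h(u)=\E[h'(u)\bar\Delta]+O(N^{-1}),\label{hh}\\
\E\phi(u_1^N(\mathbf p))-\E\phi(u(\mathbf p))=\sum_l\E\big[\partial_l\phi(u(\mathbf p))\bar\Delta(p_l)\big]+O(N^{-1}).\label{phi}
\end{gather}
Eliminating $\E v$ between \eqref{bar} and \eqref{hh}, we find
\[
(I-\mathcal T)\bar\Delta=a^{-1}\E S^N+O_2(N^{-1}).
\]
Lemma \ref{unif} now gives $\sup_p\|\bar\Delta(p)\|_2\le CN^{-2/3}$, and \eqref{phi} proves the uniform bound.

Set $\theta_N=(N^{2/3}\E S^N-m)/a$. These deterministic functions are uniformly bounded by Lemma \ref{unif}. By Theorem \ref{thm1}, they tend to $0$ at every regular point, and hence in $L^{10}(D)$. Since $\sup_p\|G(p,\cdot)\|_{L^{5/2}(D)}<\infty$, H\"older's inequality in \eqref{volt} shows that $\mathcal T\theta_N\to0$ in $\mathcal S$. Therefore
\[
N^{2/3}\bar\Delta-u^\sharp=\theta_N+(I-\mathcal T)^{-1}\mathcal T\theta_N+N^{2/3}O_2(N^{-1})
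\]
tends to $0$ in $L^2(\Omega)$ at every regular point. Inserting this in \eqref{phi} gives the limit.
\end{proof}

\section{Appendix}

\begin{lemma}\label{kernel}
Let $p=(t,x)$ and $p'=(t',x')$ belong to $D$, with $t\le t'$ and $r=d(p,p')$. For every $\tau>0$,
\[
\int_D|\delta G|\,\dd q\le Cr,\qquad\int_D|\delta G|^2\,\dd q\le Cr,\qquad\int_{D\cap\{s\le t-\tau\}}|\delta G|^2\,\dd q\le Cr^2\tau^{-1/2}.
\]
The first term on the right of \eqref{mild} is Lipschitz for $d$.
\end{lemma}

\begin{proof}
The method of images gives $\int|\partial_xG|\,\dd y\le C(t-s)^{-1/2}$ and $\int|\partial_tG|\,\dd y\le C(t-s)^{-1}$. Hence the first integral is at most
\[
Cr+r^2+C\int_0^T\big(1\wedge r^2s^{-1}\big)\,\dd s\le Cr .
\]
For $\tau\ge0$, the sine expansion of $G$ gives
\[
\int_{D\cap\{s\le t-\tau\}}|\delta G|^2\,\dd q\le C\sum_{j\ge1}j^{-2}e^{-2\pi^2j^2\tau}(1\wedge j^2r^2)\le C\min(r,\ r^2\tau^{-1/2}).
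\]
The strip $t<s<t'$ contributes at most $C(t'-t)^{1/2}\le Cr$. The last claim holds because the odd periodic extension of $u_0$ is Lipschitz.
\end{proof}

We have also used two standard moment bounds. For predictable $\theta$ and $n>10$ (see \cite[Section 3]{SZ}),
\begin{equation}\label{max}
\E\Big(\Big|\int_DG(\cdot,q)\theta(q)W(\dd q)\Big|_\infty^t\Big)^n\le C_{n,T}\int_0^t\sup_y\E|\theta(s,y)|^n\,\dd s .
\end{equation}
The corresponding bound for $\int_DG(\cdot,q)\theta(q)\,\dd q$ follows from the Cauchy--Schwarz inequality.

Second, let $A$ be a continuous field on a rectangle $Q$ contained in a ball of radius $r$, and let $n>6$. Kolmogorov's criterion and parabolic scaling give
\begin{equation}\label{kolm}
\|\osc_QA\|_n\le C_n\,r^{1/2}\sup_{p\ne q\in Q}\frac{\|A(p)-A(q)\|_n}{d(p,q)^{1/2}} .
\end{equation}

\end{document}
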